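# Almost Decomposable Observations: Sharp Stability Theorems for Partial Rankings

Claude

*Autonomous unpublished manuscript*

## Abstract

A riffle independent model keeps its factorized form after conditioning on a partial ranking, and Huang, Kapoor and Guestrin proved that no other subset observation is compatible with every hierarchy of the items. We ask what remains of this characterization when the posterior only has to factor approximately, in total variation.

There are two answers. An observation that is $\varepsilon$-close to factoring along every *hierarchy* is $O(\varepsilon)$-close to a partial ranking, however many items there are and however few rankings it contains. If it is only $\varepsilon$-close to factoring across every single *split* of the $n$ items, its largest possible distance from the partial rankings is
$$\Theta\Big(\min\Big\{1,\ \varepsilon+\frac{\varepsilon\log n}{\log(1/\varepsilon)}\Big\}\Big).$$
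The two hypotheses are equivalent at $\varepsilon=0$, yet the second stops characterizing partial rankings at $\varepsilon\asymp\log\log n/\log n$. For likelihoods that are not indicator functions, even the first hypothesis is insufficient at $\varepsilon=O(1/n)$.

## 1. Approximate Conditioning: Two Ways to Be Almost Decomposable

Riffle independent models (Huang & Guestrin, 2009, 2012) describe a distribution over $n!$ rankings by splitting the items in two, ranking each part, and interleaving the results. Repeating this step gives a hierarchy. Inference is easiest when the posterior factors along the same hierarchy as the prior. Huang, Kapoor, and Guestrin (2012) call an observation *completely decomposable* if it factors along every hierarchy, and they prove that these observations are exactly the partial rankings. For other observations they suggest approximate inference.

This leaves a possible way around their theorem. An observation might resemble no partial ranking and still come very close to factoring along every hierarchy. The exact proof does not exclude this, because it reaches each ranking by a long sequence of transpositions, and errors would accumulate along the sequence.

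The question has two readings: one can require approximate factorization along every hierarchy, or only across every single split. The exact theory does not distinguish them, since single splits already force a partial ranking. We determine the answer under both readings, up to absolute constants. Our contributions are the following.

- We prove that the error of the best factorized posterior, on the worst hierarchy, is within a constant factor of the distance to the nearest partial ranking (Theorem 6).
- We construct observations that nearly factor across all $2^n$ splits but are at distance $1-o(1)$ from every partial ranking (Section 4).
- We prove that this construction is optimal, which locates the threshold at $\log\log n/\log n$ (Theorem 7 and Corollary 8).
- We show that neither stability theorem extends to general likelihoods (Proposition 20).

## 2. Riffled Independence and Partial Rankings

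A *ranking* of an $n$-item set $\Omega$ is a bijection $\sigma:\Omega\to\{1,\dots,n\}$, and $S_\Omega$ is the set of rankings. An *observation* is a nonempty subset of $S_\Omega$. A permutation $g$ of the items acts on rankings by $\sigma\mapsto\sigma g$. A *box* in a Cartesian product is a product of subsets of the factors, and a box with two factors is a *rectangle*.

**Definition 1** (Splits). Let $A\subseteq\Omega$ and $B=\Omega\setminus A$. The *relative ranking* $\phi_A(\sigma)\in S_A$ is the order that $\sigma$ induces on $A$. The *interleaving* $\tau_A(\sigma)$ is the set of ranks occupied by $A$. The coordinates $(\tau_A,\phi_A,\phi_B)$ identify $S_\Omega$ with a product of three sets, whose boxes we call *$A$-boxes*. A distribution *factors across $A$* if these coordinates are independent. We allow $A=\emptyset$ and $A=\Omega$, for which the condition is vacuous.

**Definition 2** (Hierarchies). A *hierarchy* $H$ is a binary tree of nonempty item sets, with root $\Omega$, in which each internal node is partitioned by its children. It identifies $S_\Omega$ with a product having one coordinate per node: an interleaving at each internal node and a relative ranking at each leaf. The boxes of this product are *$H$-boxes*. A distribution *factors along $H$* if these coordinates are independent.

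**Definition 3** (Partial rankings). For an ordered partition of $\Omega$ into nonempty *blocks*, the *partial ranking* $P=\Omega_1|\cdots|\Omega_r$ is the set of rankings that place $\Omega_1$ first, then $\Omega_2$, and so on. It is an orbit of the group $Y=\prod_b\mathrm{Sym}(\Omega_b)$.

**Theorem 4** (Huang et al., 2012, Theorems 19 and 21). *An observation is an $H$-box for every hierarchy $H$ if and only if it is a partial ranking.*

Across a split, $P=P_\tau\times P_A\times P_B$. Here $P_A$ and $P_B$ are the partial rankings induced on $A$ and $B$. The set $P_\tau$ consists of the interleavings that give $A$ exactly $|A\cap\Omega_b|$ of the ranks allotted to $\Omega_b$, for every $b$.

## 3. Approximately Decomposable Observations

Write $U_X$ for the uniform distribution on $X$ and $\|p-q\|$ for total variation distance. The uniform prior factors along every hierarchy, and its posterior given $\mathcal O$ is $U_{\mathcal O}$. We compare observations through these posteriors:
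$$d(X,X')=\|U_X-U_{X'}\|=1-\frac{|X\cap X'|}{\max(|X|,|X'|)}.$$
This metric measures relative error. We will use freely that $d(X,X')\le|X\triangle X'|/|X|$, and that $|X\triangle X'|\le4d(X,X')|X|$ when $d(X,X')\le1/2$.

**Definition 5** (Defects). For an observation $\mathcal O$, let
$$\begin{aligned}
\mathrm{split}(\mathcal O)&=\max_A\ \min\{\|U_{\mathcal O}-q\|: q\text{ factors across }A\},\\
\mathrm{hier}(\mathcal O)&=\max_H\ \min\{\|U_{\mathcal O}-q\|: q\text{ factors along }H\},\\
\mathrm{dist}(\mathcal O)&=\min\{d(\mathcal O,P):P\text{ a partial ranking}\}.
\end{aligned}$$

The distribution $q$ need not be uniform on its support. Theorem 4 gives $\mathrm{split}\le\mathrm{hier}\le\mathrm{dist}$. Our first result reverses the second inequality.

**Theorem 6** (Hierarchies). *There is an absolute constant $C$ such that every observation satisfies $\mathrm{dist}(\mathcal O)\le C\,\mathrm{hier}(\mathcal O)$.*

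Thus any conditioning algorithm that retains the hierarchy of its prior has error at least $\mathrm{dist}(\mathcal O)/C$ on some hierarchy, whatever its running time.

For single splits the answer depends on $n$. Put
$$L(n,\varepsilon)=1+\frac{\log n}{\log(1/\varepsilon)},\qquad D(n,\varepsilon)=\max\{\mathrm{dist}(\mathcal O):|\Omega|=n,\ \mathrm{split}(\mathcal O)\le\varepsilon\}.$$

**Theorem 7** (Splits). *There are absolute constants $c,C>0$ such that, for $n\ge3$ and $1/n!\le\varepsilon\le1/2$,*
$$c\min\{1,\varepsilon L(n,\varepsilon)\}\le D(n,\varepsilon)\le C\min\{1,\varepsilon L(n,\varepsilon)\}.$$
*The upper bound holds for all $0<\varepsilon\le1/2$.*

**Corollary 8** (Threshold). *If $\varepsilon_n\log n/\log\log n\to0$, then $D(n,\varepsilon_n)\to0$. If $\varepsilon_n\log n/\log\log n\to\infty$, then $D(n,\varepsilon_n)\to1$.*

The following lemma, proved in the Appendix, lets us replace product distributions by boxes.

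**Lemma 9** (Rounding). *Let $X$ be a nonempty subset of a product of $k$ finite sets. If $U_X$ is within $\gamma<1/2$ of a product distribution, then $d(X,Q)\le(2k+1)\gamma$ for some nonempty box $Q$.*

Whenever $\mathrm{split}(\mathcal O)\le\varepsilon<1/2$, we therefore fix for every $A$ an $A$-box
$$Q_A=M_A\times F_A\times G_A\qquad\text{with}\qquad d(\mathcal O,Q_A)\le7\varepsilon. \tag{3.1}$$

## 4. Observations That Nearly Factor Across Every Split

**Example 10** (A cascade of vetoes). *Consider this report about a long ranking of foods: Corn is not in the top tenth, none of ten other foods is in the top hundredth, none of a further hundred is in the top thousandth, and so on.*

Each clause removes a similar fraction of the rankings, so the clauses have a large combined effect. A single side $A$ of a split, however, has trouble with only a few of them. If a clause concerns far fewer than $|A|$ items, relative ranks within $A$ are accurate enough to check it. If it concerns far more, then $A$ contains a negligible share of those items.

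**Proposition 11.** *Let $R\ge4$ and $\ell\ge1$ be integers with $R^\ell\le n$. For $1\le j\le\ell$, take disjoint item sets $K_j$ of size $R^{j-1}$ and put $t_j=\lfloor n/R^j\rfloor$. Let*
$$\mathcal O=\{\sigma:\sigma(i)>t_j\text{ for all }j\text{ and all }i\in K_j\}.$$
*Then $e^{-2\ell/R}\le|\mathcal O|/n!\le e^{-\ell/(2R)}$ and $\mathrm{split}(\mathcal O)\le18e^{2\ell/R}/R$.*

*Proof.* Let $\sigma$ be uniform, and reveal the ranks of the items of $K_1$, then $K_2$, and so on. There are at most $n/3$ such items. Suppose that $m$ have been revealed and all satisfy their conditions. Since the $t_j$ are nonincreasing, the next item, say in $K_j$, fails with probability
$$x=\frac{t_j}{n-m}\in\big[\tfrac12R^{-j},\tfrac32R^{-j}\big].$$
As $x\le3/8$, we have $e^{-4x/3}\le1-x\le e^{-x}$. Multiplying gives the bounds on $|\mathcal O|$.

Now let $S$ be one side of a split, of size $s\ge1$, and put $\lambda_j=t_js/n$. For $i\in K_j\cap S$, the condition $\sigma(i)>t_j$ says that $\phi_S(\sigma)(i)>Z_j$, where $Z_j$ counts the items of $S$ in the first $t_j$ ranks. Replace it by $\phi_S(\sigma)(i)>\lfloor\lambda_j\rfloor$. Doing this on both sides produces a box.

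The variable $Z_j$ is hypergeometric, with mean $\lambda_j$ and variance at most $\lambda_j$. The relative rank of $i$ is uniform and independent of $Z_j$. So the old and new conditions disagree with probability
$$\frac1s\,\mathbb E\big|Z_j-\lfloor\lambda_j\rfloor\big|\le\frac2s\min\{\lambda_j,\sqrt{\lambda_j}\}. \tag{4.1}$$
Put $x_j=s/R^j$. Then $\lambda_j\le x_j$ and $|K_j\cap S|/s\le\min\{1,1/(Rx_j)\}$. Hence the total contribution of $K_j\cap S$ is at most
$$2x_j\ \text{ if }x_j\le\tfrac1R,\qquad \frac2R\ \text{ if }\tfrac1R<x_j\le1,\qquad \frac2{R\sqrt{x_j}}\ \text{ if }x_j>1.$$
Consecutive $x_j$ differ by a factor $R\ge4$, so these sum to at most $\frac2R(\frac43+1+2)<9/R$. The box therefore differs from $\mathcal O$ in at most $18\,n!/R$ rankings. Divide by $|\mathcal O|$. □

*Proof (of the lower bound in Theorem 7).* A partial ranking other than $S_\Omega$ has density at most $1/n$. An observation of density $\rho$ therefore satisfies
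$$\mathrm{dist}(\mathcal O)\ge\min\{1-\rho,\ 1-1/(n\rho)\}. \tag{4.2}$$
Deleting any $\lfloor\min\{\varepsilon,1/3\}\,n!\rfloor$ rankings from $S_\Omega$ shows that $D(n,\varepsilon)\ge\varepsilon/3$.

Let $R=\lceil30/\varepsilon\rceil$. If $n<R$, then $L(n,\varepsilon)$ is bounded and we are done. Otherwise apply Proposition 11 with $\ell=\min\{\lfloor\log n/\log R\rfloor,\lfloor R/4\rfloor\}$. The split defect is at most $18\sqrt e/R\le\varepsilon$, and $\rho>3/5$. By (4.2), the distance is at least a constant times $\ell/R$, which has order $\min\{1,\varepsilon\log n/\log(1/\varepsilon)\}$. The larger of our two lower bounds has the required order. □

*Proof (of Corollary 8).* The first statement follows from the upper bound in Theorem 7, proved below. For the second, fix an integer $w\ge1$ and take $R=\lceil18e^{2w}/\min\{\varepsilon_n,1\}\rceil$ and $\ell=wR$. Then $\ell\log R=o(\log n)$, so Proposition 11 applies for large $n$. By (4.2), $\liminf D(n,\varepsilon_n)\ge1-e^{-w/2}$. Let $w\to\infty$. □

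## 5. Stability of Partial Ranking Observations

We now prove Theorem 6 and the upper bound in Theorem 7. Both reduce to the following local statement, which improves a crude approximation to a sharp one.

**Proposition 12** (Local stability). *There are absolute constants $\eta,C>0$ with the following property. Let $P$ be a partial ranking, $d(\mathcal O,P)\le\eta$ and $0<\varepsilon\le\eta$.*

*(a) If $\mathrm{hier}(\mathcal O)\le\varepsilon$, then $d(\mathcal O,P)\le C\varepsilon$.*

*(b) If $\mathrm{split}(\mathcal O)\le\varepsilon$, then $d(\mathcal O,P)\le C\varepsilon L(n,\varepsilon)$.*

We first deduce the theorems and then prove the proposition. The notation $a\lesssim b$ means that $a$ is at most an absolute constant times $b$. For fixed $K$ and small enough $\varepsilon$ we have $L(n,K\varepsilon)\le2L(n,\varepsilon)$, so multiplying $\varepsilon$ by a constant is harmless.

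### 5.1 From Local to Global Stability

Let $\mathrm{split}(\mathcal O)\le\varepsilon<1/2$ and $h=U_{\mathcal O}$. For nonempty $W\subseteq\Omega$, let $h_W$ be the law of $\phi_W$ under $h$. By (3.1), the observation $F_W\subseteq S_W$ satisfies $\|h_W-U_{F_W}\|\le7\varepsilon$. We will induct on $|W|$, and the next lemma ensures that the defects do not grow during the induction.

**Lemma 13** (Heredity). *For every nonempty $W$, $\mathrm{split}(F_W)\le35\varepsilon$. If also $\mathrm{hier}(\mathcal O)\le\varepsilon$, then $\mathrm{hier}(F_W)\le8\varepsilon$.*

*Proof.* Partition $W$ into $A$ and $A'$. Consider the random operation that rearranges the items of $A$, within the ranks they occupy, according to an independent uniform element of $F_A$. It preserves $U_{Q_A}$, so it moves $h$ by at most $14\varepsilon$. Performing it for $A$ and then for $A'$ moves $h$ by at most $28\varepsilon$. Afterwards $\phi_A$, $\phi_{A'}$ and the interleaving of $A$ with $A'$ are independent. Marginalizing to $W$ and adding $7\varepsilon$ proves the first claim.

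For the second, any hierarchy on $W\ne\Omega$ extends to one on $\Omega$ by attaching the leaf $\Omega\setminus W$. Marginalize a distribution that factors along the extension and is within $\varepsilon$ of $h$. For $W=\Omega$ no extension is needed. □

**Lemma 14** (Gluing). *Let $|W|\ge4$ and $\beta<1/4$. Suppose that every nonempty $W'\subsetneq W$ has a partial ranking $P_{W'}$ with $\|h_{W'}-U_{P_{W'}}\|\le\beta$. Then $\|h_W-U_P\|\le7\beta+56\varepsilon$ for some partial ranking $P$ of $W$.*

*Proof.* For distinct items, write $i\preceq j$ if $i$ precedes $j$ with $h$-probability at least $1/4$. Under $U_{P_{W'}}$ this probability is $0$, $1/2$ or $1$. So on each $W'$, the relation $i\preceq j$ says that the block of $i$ does not come after that of $j$. Every triple is a proper subset of $W$, so $\preceq$ defines a total preorder on $W$. It gives a partial ranking $P$ that induces every $P_{W'}$.

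Choose three items $x,y,z$. Each pair of items lies in one of $W\setminus\{x\}$, $W\setminus\{y\}$ and $W\setminus\{z\}$. Hence $h_W(P)\ge1-3\beta$.

Let $Y$ be the group of $P$. Suppose that $g\in Y$ fixes an item, and let $W'$ be the rest of $W$. Then $g$ preserves $P_{W'}$, and it acts on $S_\Omega$ through the coordinate $\phi_{W'}$ alone. Writing $hg$ for the image of $h$, we get
$$\|h_Wg-h_W\|\le\|hg-h\|\le14\varepsilon+d(F_{W'}g,F_{W'})\le2\beta+28\varepsilon.$$
Every element of $Y$ is a product of two elements of $Y$ that each fix an item, one of them a transposition or the identity. So the average $\bar h$ of $h_Wg$ over $Y$ is within $4\beta+56\varepsilon$ of $h_W$. Finally, $\bar h$ is constant on $P$ and gives it mass at least $1-3\beta$, so $\|\bar h-U_P\|\le3\beta$. □

*Proof (of Theorem 6 and the upper bound in Theorem 7).* Let $\varepsilon>0$ bound the relevant defect, and let $C_1=70C+7$, with $C$ from Proposition 12. Put $\beta=C_1\varepsilon$ for Theorem 6 and $\beta=C_1\varepsilon L(n,\varepsilon)$ for Theorem 7. Since distances are at most $1$, we may assume that $\beta$ is below a small absolute constant.

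We show by induction on $|W|$ that $h_W$ is within $\beta$ of the uniform distribution on a partial ranking. On at most three items, an observation with split defect zero is a box for every hierarchy, and so is a partial ranking by Theorem 4. There are finitely many observations of these sizes. For small $\varepsilon$, Lemma 13 therefore forces $F_W$ to be a partial ranking when $|W|\le3$.

For $|W|\ge4$, the inductive hypothesis and Lemma 14 give $\mathrm{dist}(F_W)\le7\beta+63\varepsilon\le\eta$. By Lemma 13, we may apply Proposition 12 to $F_W$ with parameter $35\varepsilon$. This improves the bound to $\mathrm{dist}(F_W)\le\beta-7\varepsilon$ and completes the step. Taking $W=\Omega$ finishes the proof. □

### 5.2 Two Analytic Tools

Both lemmas are proved in the Appendix. The first is a version for dense sets of the product test of Harrow and Montanaro (2013).

**Lemma 15** (From rectangles to boxes). *Let $X$ have uniform measure $\mu(X)\ge319/320$ in a finite product of finite sets. For a set $I$ of coordinates, let $\gamma_I$ be the least value of $\mu(X\triangle R)$ over rectangles $R$ for the bipartition $(I,I^c)$. Then some box $K$ satisfies $\mu(X\triangle K)\le40\,\mathbb E_I\gamma_I$, where $I$ is uniformly random.*

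For the second, fix $P$ with group $Y$, and let $Y_A=\{g\in Y:gA=A\}$. Let $E_Af(\sigma)$ be the mean of $f$ over $\sigma Y_A$. The operator $E_A$ is an orthogonal projection.

**Lemma 16** (Averaging over a random split). *Let $A$ be a uniformly random subset of $\Omega$, and give an orbit of $Y$ its uniform probability measure.*

*(a) If $X$ has density $\alpha$ in the orbit, then $\mathbb E_A\|E_A1_X\|_2^2\le\frac38\alpha+2\alpha^{3/2}$.*

*(b) If $P=S_\Omega$ and $n\ge2$, then $\mathbb E_A\mathrm{Var}(E_Af)\le\mathrm{Var}(f)/(n-1)$ for every real function $f$.*

### 5.3 Removing the Rankings Outside $P$

Through Section 5.6 we assume the hypotheses of Proposition 12. Implied constants do not depend on $\eta$, which we take small enough. Put $\mu(X)=|X|/|P|$, so that every orbit of $Y$ has mass one. By (3.1),
$$\mu(\mathcal O\triangle Q_A)\lesssim\varepsilon\qquad\text{and}\qquad d(P,Q_A)\le8\eta. \tag{5.1}$$

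**Lemma 17.** *We have $\mu(\mathcal O\setminus P)\lesssim\varepsilon$.*

*Proof.* Let $X=\mathcal O\setminus P$ and $p=\mu(X)\le4\eta$. For each $A$, let
$$X_A=\{\sigma\in\mathcal O:\tau_A(\sigma)\notin P_\tau\}\subseteq X.$$
A ranking $\sigma\notin P$ fills the ranks allotted to some block $\Omega_b$ with a set $S\ne\Omega_b$. Its interleaving can lie in $P_\tau$ only if $|S\cap A|=|\Omega_b\cap A|$. Toggling the membership in $A$ of an item of $S\setminus\Omega_b$ destroys this equality. Hence $\mathbb E_A\mu(X_A)\ge p/2$.

Now compare $X_A$ with
$$Z'_A=(M_A\setminus P_\tau)\times F_A\times G_A\qquad\text{and}\qquad Z_A=(M_A\setminus P_\tau)\times P_A\times P_B.$$
The first part of (5.1) gives $\mu(X_A\triangle Z'_A)\lesssim\varepsilon$. Marginalizing the second gives $d(F_A\times G_A,P_A\times P_B)\le8\eta$, so $\mu(Z_A\triangle Z'_A)\le32\eta\,\mu(Z'_A)$. Therefore $\mu(X_A\triangle Z_A)\lesssim\eta p+\varepsilon$.

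The set $Z_A$ is invariant under $Y_A$, so its indicator lies in the range of $E_A$. In $L^2(\mu)$ this gives
$$\|E_A1_X\|_2^2\ge2\mu(X\cap Z_A)-\mu(Z_A)\ge\mu(X_A)-\mu(X_A\triangle Z_A).$$
Summing Lemma 16(a) over the orbits of $Y$ bounds the expectation of the left side by $\frac38p+2p^{3/2}$. Thus $(\frac12-\frac38)p\lesssim\sqrt\eta\,p+\varepsilon$, which proves the lemma for small $\eta$. □

Replacing $\mathcal O$ by $\mathcal O\cap P$ moves it by a distance $\lesssim\varepsilon$, and each defect changes by at most that distance. After multiplying $\varepsilon$ and $\eta$ by constants, we may therefore assume that $\mathcal O\subseteq P$. The quantity to be bounded is then $\nu=1-\mu(\mathcal O)=d(\mathcal O,P)$. Since $Y$ is transitive on $P$,
$$\mathbb E_{g\in Y}\,\mu(\mathcal O\triangle\mathcal Og)=2\nu(1-\nu). \tag{5.2}$$

### 5.4 Local Stability for Hierarchies

A hierarchy can test many transpositions at once, which is why no dependence on $n$ arises.

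*Proof (of Proposition 12(a)).* Let $g\in Y$ be a product of disjoint transpositions. Choose a hierarchy $H$ in which each transposed pair is a leaf. By Theorem 4, $P$ is a product set in the coordinates of $H$.

For any bipartition of these coordinates, Lemma 9 gives a rectangle within distance $5\varepsilon$ of $\mathcal O$. Intersecting it with $P$ cannot increase its symmetric difference with $\mathcal O$. Lemma 15 now gives an $H$-box $K\subseteq P$ with $\mu(\mathcal O\triangle K)\lesssim\varepsilon$.

Since $\mu(K)>1/2$, the box allows both orders of every transposed pair. Swapping such a pair changes only the coordinate of its leaf. Hence $Kg=K$, and $\mu(\mathcal O\triangle\mathcal Og)\lesssim\varepsilon$.

Every cycle is a product of two reflections, so every element of $Y$ is a product of two elements of the kind just treated. The bound therefore holds, with twice the constant, for all $g\in Y$. By (5.2), $\nu\lesssim\varepsilon$. □

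### 5.5 Local Stability for Splits: One Block

Suppose that $P=S_\Omega$ and $n\ge2$. We show that $\mathcal O$ is essentially a list of vetoes, and then bound how much a list of vetoes can remove.

Generate a uniform ranking by sorting independent uniform *scores* $u_i\in[0,1]$, and regard sets of rankings as events in $u$. This standard device is useful here because $\phi_A$ depends only on the scores in $A$.

**Lemma 18** (Veto form). *There are sets $J_i\subseteq[0,1]$ such that the event $V=\{u_i\notin J_i\text{ for all }i\}$ satisfies $\Pr(V\triangle\mathcal O)\lesssim\varepsilon$.*

*Proof.* For $A=\{i,j\}$, the box $Q_A$ has density above $1/2$ and is thus invariant under exchanging $i$ and $j$. So a transposition changes $\mathcal O$ by measure $\lesssim\varepsilon$. Every permutation is a product of at most $n-1$ transpositions, and (5.2) gives $\mathrm{Var}(1_{\mathcal O})\lesssim(n-1)\varepsilon$. Lemma 16(b) cancels the factor $n-1$:
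$$\mathbb E_A\mathrm{Var}(E_A1_{\mathcal O})\lesssim\varepsilon.$$
By (5.1), the same bound holds with $Q_A$ in place of $\mathcal O$.

Here $E_A$ is conditional expectation given $\tau_A$. Let $m_A$ and $r_A$ be the densities of $M_A$ and $F_A\times G_A$. Then $E_A1_{Q_A}=r_A1_{M_A}$. As $m_Ar_A\ge1/2$, its variance is at least $(1-m_A)/4$. Hence $\mathbb E_A(1-m_A)\lesssim\varepsilon$.

On average over $A$, the event $\mathcal O$ therefore differs by probability $\lesssim\varepsilon$ from $\{\phi_A\in F_A,\ \phi_B\in G_A\}$, which is a rectangle in the scores. To apply Lemma 15, round the scores to $N$ equal intervals and break ties by a fixed order of the items. The rectangles remain rectangles, and the ranking changes with probability at most $n^2/N$. Taking $N\ge n^2/\varepsilon$ gives the required box $V$. □

Let $\delta_i$ be the measure of $J_i$, and let $\delta=\sum_i\delta_i$. Since $\Pr(V)\le e^{-\delta}$ and $\Pr(V)$ is close to $1$, we may assume $\delta\le1/100$. Say that $u$ *violates* $i$ if $u_i\in J_i$.

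We need an estimate for resampling scores. Let $i\in A$ with $|A|=a\ge2$. Form $u'$ by drawing $a$ fresh scores and assigning them to $A$ in its existing order, leaving the other scores alone. The densities of the $a$ fresh order statistics sum to $a$. So each is at most $a$, and the mean of any $a-1$ of them is at most $2$. Given $u_i\in J_i$ and the relative rank of $i$, the relative rank of any other item of $A$ is uniform on the remaining values. Consequently,
$$\Pr(u'\text{ violates an item of }A\mid u_i\in J_i)\le a\delta_i+2\delta. \tag{5.3}$$

First take $A=\Omega$. Then $u$ and $u'$ give the same ranking, so $\Pr(u\notin V,\ u'\in V)\lesssim\varepsilon$. If $\delta_i\le1/(4n)$, then by (5.3) the event that $u$ violates only $i$ and $u'\in V$ has probability at least $\delta_i(1-\frac14-3\delta)\ge\delta_i/2$. These events are disjoint, so all such $\delta_i$ together sum to $\lesssim\varepsilon$.

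Replace the corresponding sets $J_i$ by the empty set, which preserves Lemma 18. Call the remaining items *active*. They satisfy $1/(4n)<\delta_i\le1/100$, and there are at most $4n\delta\le n/25$ of them.

**Lemma 19** (One scale). *There is an absolute constant $C_0$ such that the following holds. If $K$ is a set of $k\ge1$ active items, each with $\delta_i\le1/(16k)$, then $\sum_{i\in K}\delta_i\le C_0\varepsilon$.*

*Proof.* Let $A$ consist of $K$ and $3k$ inactive items, and form $u'$ as above. Form $u''$ from $u$ by permuting the scores within $A$, uniformly and independently of everything else. Both have the same law as $u$.

The ranking of $u$ shares $\phi_A$ with that of $u'$, and shares $\tau_A$ and $\phi_B$ with that of $u''$. So $u',u''\in Q_A$ implies $u\in Q_A$, and
$$\Pr(u\notin V,\ u'\in V,\ u''\in V)\le3\Pr(V\triangle Q_A)\lesssim\varepsilon. \tag{5.4}$$

Fix $i\in K$ and condition on $u_i\in J_i$.

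- The probability that $u$ violates another item is at most $\delta$.
- By (5.3), the probability that $u'$ violates an item of $A$ is at most $\frac14+2\delta$.
- In $u''$, the score $u_i$ goes to an active item with probability $\frac14$. The other scores are uniform and independent of the permutation. So $u''$ violates an item of $A$ with probability at most $\frac14+\delta$.

Thus, with unconditional probability at least $\delta_i(\frac12-4\delta)\ge\delta_i/3$, the vector $u$ violates only $i$ while $u',u''\in V$. These events are disjoint for different $i$. Sum them and use (5.4). □

*Proof (of Proposition 12(b) for one block).* Remove the active items in rounds, in decreasing order of $\delta_i$. If the largest remaining value is $x$, remove the next $k=\lfloor1/(16x)\rfloor\ge1/(32x)$ items, or all of them if fewer remain.

By Lemma 19, each round removes weight at most $C_0\varepsilon$. If any item is left after the round, its weight is at most
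$$C_0\varepsilon/k\le32C_0\varepsilon x\le\sqrt\varepsilon\,x.$$
All weights lie in $(1/(4n),1/100]$, so there are at most $2L(n,\varepsilon)$ rounds. Hence $\delta\lesssim\varepsilon L(n,\varepsilon)$. Finally, $\nu\le\delta+\Pr(V\triangle\mathcal O)$. □

### 5.6 Local Stability for Splits: Many Blocks

To avoid losing a factor equal to the number of blocks, we show that the defects of the blocks add up.

*Proof (of Proposition 12(b)).* Identify $P$ with $\prod_bS_{\Omega_b}$. When $A$ is a union of blocks, $\tau_A$ is constant on $P$, so $Q_A\cap P$ is a rectangle in this product. Lemma 15 gives a set $\mathcal O'=\prod_b\mathcal O_b$ with $d(\mathcal O,\mathcal O')\lesssim\varepsilon$. In particular $\mathrm{split}(\mathcal O')\lesssim\varepsilon$, and each $\mathcal O_b$ misses a fraction $\nu_b\lesssim\eta$ of $S_{\Omega_b}$. Writing $\varepsilon_b=\mathrm{split}(\mathcal O_b)$, we claim that
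$$\sum_b\varepsilon_b\lesssim\varepsilon. \tag{5.5}$$

Given an observation $X$ and a split $A$, form a *hybrid* ranking by taking its three coordinates from three independent uniform elements of $X$. Let $\kappa_A(X)$ be the probability that the hybrid lies in $X$. If $U_X$ is within $\gamma$ of a product distribution, then it is within $4\gamma$ of the product of its own marginals. Thus $1-\kappa_A(X)\le4\,\mathrm{split}(X)$.

There is a converse when $X$ has density $\rho\ge0.9$. Write $\kappa=\kappa_A(X)$. In each coordinate, keep the values whose slices meet $X$ in density at least $1/2$, and let $K$ be the resulting nonempty box. The law of the hybrid has density at least $1/8$ on $K$, so $K\setminus X$ has density at most $8(1-\kappa)$. Given a discarded value of one coordinate, the hybrid lies in $X$ with probability at most $1/(2\rho^2)\le2/3$. Hence $U_X$ gives the discarded values of each coordinate mass at most $3(1-\kappa)$. Altogether, $d(X,K)\lesssim1-\kappa$.

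Choose $A$ so that each $A\cap\Omega_b$ attains the split defect of $\mathcal O_b$, and put $\kappa_b=\kappa_{A\cap\Omega_b}(\mathcal O_b)$. The converse gives $\varepsilon_b\lesssim1-\kappa_b$. Inside $P$, hybrids are formed block by block, so $\kappa_A(\mathcal O')=\prod_b\kappa_b$. Therefore
$$\sum_b(1-\kappa_b)\le-\log\kappa_A(\mathcal O')\lesssim\varepsilon,$$
which proves (5.5).

For small enough $\eta$, the one-block case applies to each $\mathcal O_b$, and $\varepsilon_b\le\sqrt\varepsilon$. It gives $\nu_b\lesssim\varepsilon_bL(n,\varepsilon)$. (If $\varepsilon_b=0$, let the parameter tend to zero. Singleton blocks have $\nu_b=0$.) Hence $d(\mathcal O',P)\le\sum_b\nu_b\lesssim\varepsilon L(n,\varepsilon)$, and the same bound follows for $\mathcal O$. □

This completes the proofs of Theorems 6 and 7.

### 5.7 General Likelihoods

Huang et al. (2012, Section 5.3, Lemma 42 and Theorem 43) also describe the distributions that factor along every hierarchy. The support of such a distribution is a partial ranking, and each block with at least three items is uniformly ordered. This description is much less stable than the one for observations.

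**Proposition 20.** *For all large $n$ there is a distribution $h$ that, for every hierarchy $H$, is within $16/n$ of a distribution factoring along $H$, but is at distance at least $1/2$ from every distribution that factors along all hierarchies.*

*Proof.* Let $x_1,\dots,x_{n-1}$ be independent bits with mean $4/n$. The event $G$ that no two consecutive bits equal $1$ fails with probability at most $16/n$. On $G$, start from $1|2|\cdots|n$ and exchange $i$ and $i+1$ whenever $x_i=1$. Let $h$ be the law of the result given $G$.

Given $H$, assign $x_i$ to the smallest node containing both $i$ and $i+1$. On $G$, the coordinate at each node is a function of the bits assigned to it. Extend these functions arbitrarily and drop the conditioning. The coordinates become independent, and the law changes by at most $16/n$.

Now let $q$ factor along every hierarchy. If its support has a block with at least three items, then some pair $i,j$ with $j\ge i+2$ is inverted with probability $1/2$ under $q$. This never happens under $h$. Otherwise, at least $n/2-1$ of the pairs $\{i,i+1\}$ have a fixed order on the support of $q$. That support then has $h$-probability at most $(1-4/n)^{n/2-1}+16/n$, which is below $1/2$ for large $n$. □

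## 6. Related Work

### 6.1 Independence Models for Rankings

Riffled independence is due to Huang and Guestrin (2009). Huang and Guestrin (2012) study how to find a split or hierarchy that approximately fits a given distribution. Our question concerns approximate fit to all of them. The closest result is the exact characterization of Huang et al. (2012). The case of zero defect in Theorem 6 is their impossibility theorem, which our proofs of Theorems 6 and 7 invoke only on at most three items. Pérez (2026) places riffled independence within a broader family of graphical models for rankings. We know of no earlier stability result for complete decomposability.

### 6.2 Product Tests and Stability Theorems

Harrow and Montanaro (2013) prove that a unit tensor which is nearly a product across a random bipartition is nearly a full product, with constants independent of the number of factors. The proof of Lemma 15 borrows their method of expanding around the nearest product. It adds a fourth-moment estimate of a standard kind (see O'Donnell, 2014) so that the factors remain indicators.

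Riffle splits behave differently from bipartitions of a tensor, because different splits use different coordinate systems. Uniformly random splits are insufficient: the calculation in (4.1) shows that "Corn is in the top half" has average error $O(n^{-1/2})$ over them. Theorem 7 shows that even the worst split cannot give a dimension-free bound.

Stability theorems for nearly linear Boolean functions begin with Friedgut, Kalai, and Naor (2002). They were developed on the symmetric group by Ellis, Filmus, and Friedgut (2015) and Filmus (2021). Sets defined by forbidden item–rank pairs appear there as well. Our hypothesis is multiplicative rather than linear, and our errors are relative to $|\mathcal O|$, which may be an exponentially small fraction of $n!$.

## 7. Future Directions

**General likelihoods.** Proposition 20 shows that the tolerable error is at most of order $1/n$. We have not determined the sharp analogue of Theorem 7 in this setting.

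**Other priors.** Our defects use the uniform prior, which suffices for lower bounds on algorithms that must handle every prior. A fixed concentrated prior could make more observations nearly decomposable.

**Random hierarchies.** It would be useful to know whether a randomly drawn balanced hierarchy can replace the worst hierarchy in Theorem 6.

## 8. Conclusion

A small error in the posterior does not yield a new class of observations compatible with all hierarchies: every such observation is close to a partial ranking. Compatibility with all single splits is weaker. An observation can place a small violation at each of about $\log n/\log(1/\varepsilon)$ scales, and up to a constant factor nothing does better.

## Appendix A. Proofs

### A.1 Proof of Lemma 9

Let $q=q_1\otimes\cdots\otimes q_k$ be within $\gamma$ of $U_X$. Fix $j$, and let $q'$ be the product of the other factors. For a value $z$ of the other coordinates, let $X_z$ be the corresponding section of $X$. Then
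$$\sum_{z:\,q'(z)>0}q'(z)\,\Big\|\frac{1_{X_z}}{|X|\,q'(z)}-q_j\Big\|_{\ell^1}\le2\gamma.$$
So a positive multiple of some $1_{X_z}$ is within $2\gamma<1$ of $q_j$ in $\ell^1$. Its total mass is within $2\gamma$ of $1$. Hence $X_z$ is nonempty, and normalizing gives $\|U_{X_z}-q_j\|_{\ell^1}\le4\gamma$, or $2\gamma$ in total variation.

Choose such a set for each $j$, and let $Q$ be their product. Then $\|U_Q-q\|\le2k\gamma$. □

### A.2 Proof of Lemma 15

Let $f=1_X$, and choose a box $K=\prod_iK_i$ minimizing $\Delta=\mu(X\triangle K)$. Then $\gamma_I\le\Delta\le1/320$ for every $I$. Let $\Pi_i$ be the orthogonal projection onto the span of $1_{K_i}$ in coordinate $i$, and put $\Pi_I=\prod_{i\in I}\Pi_i$. We have an orthogonal decomposition
$$f=\sum_Sf_S,\qquad f_S=\Pi_{S^c}\prod_{i\in S}(1-\Pi_i)f.$$
We bound $\mathcal W(f)=\sum_{|S|\ge2}\|f_S\|_2^2$ from both sides.

*Upper bound.* The projection $N_I=(1-\Pi_I)(1-\Pi_{I^c})$ retains $f_S$ exactly when $S$ meets both $I$ and $I^c$. Hence $\mathcal W(f)\le2\,\mathbb E_I\|N_If\|_2^2$.

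Let $R=R'\times R''$ attain $\gamma_I$. Since $1-\Pi_I$ annihilates $1_K$,
$$\|(1-\Pi_I)1_{R'}\|_2^2\;\mu(R'')=\|(1-\Pi_I)(1_R-1_K)\|_2^2\le2\Delta.$$
The same holds with the two sides exchanged. Multiplying the two inequalities and using $\mu(R)\ge1/2$ gives $\|N_I1_R\|_2^2\le8\Delta^2$. Therefore $\|N_If\|_2^2\le2\gamma_I+16\Delta^2$, and
$$\mathcal W(f)\le4\,\mathbb E_I\gamma_I+32\Delta^2. \tag{A.1}$$

*Lower bound.* Let $a_i(t)$ be the density of $X$ in $\{t\}\times\prod_{j\ne i}K_j$. Adding or deleting $t$ cannot improve $K$. So $a_i(t)\ge1/2$ for $t\in K_i$, and $a_i(t)\le1/2$ for $t\notin K_i$.

Write $f=1_K-e+e'$, where $e=1_{K\setminus X}$ and $e'=1_{X\setminus K}$. Each $\Pi_i$ commutes with multiplication by $1_K$, and $\mathcal W(1_K)=0$. Hence $\mathcal W(f)=\mathcal W(e)+\mathcal W(e')$.

We have $e'_\emptyset=0$. The component $e'_{\{i\}}$ equals $a_i(t)$ on $\{t\}\times\prod_{j\ne i}K_j$ for $t\notin K_i$, and vanishes elsewhere. These slices are disjoint, and $a_i(t)^2\le a_i(t)/2$ on them. So $\mathcal W(e')\ge\frac12\mu(X\setminus K)$.

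For $e$, work with the uniform probability measure on $K$. Its mean $\beta$ is at most $1/100$. Its singleton components $\psi_i=1-a_i-\beta$ are independent, centered, and bounded by $1/2$ in absolute value. Put $\psi=\sum_i\psi_i$ and $w=\mathbb E\psi^2\le\beta$. Then $\mathbb E\psi^4\le3w^2+w/4$, and Hölder's inequality gives
$$w=\mathbb E[e\psi]\le\beta^{3/4}\big(3\beta^2+\beta/4\big)^{1/4}\le\tfrac34\beta.$$
Consequently $\mathcal W(e)=\mu(K)(\beta-\beta^2-w)\ge\frac15\mu(K\setminus X)$.

Together these give $\mathcal W(f)\ge\Delta/5$. Since $32\Delta^2\le\Delta/10$, inequality (A.1) yields $\Delta\le40\,\mathbb E_I\gamma_I$. □

### A.3 Proof of Lemma 16

Identify the orbit with $Y$, and let $T=\mathbb E_AE_A$, so that $\mathbb E_A\|E_Af\|_2^2=\langle f,Tf\rangle$. The sets $A\cap\Omega_b$ are independent, so $T$ is a tensor product of operators $T_b$, one for each block.

For a block of size $m$, the operator $T_b$ is multiplication by a central element of the group algebra of $S_m$. Taking traces shows that it acts on an irreducible representation $V$ as the scalar
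$$\frac{\mathbb E_k\dim V^{S_k\times S_{m-k}}}{\dim V},\qquad k\sim\mathrm{Binomial}(m,\tfrac12).$$
By Young's rule (see Sagan, 2001), this fixed space has dimension one if $V$ has shape $(m-j,j)$ with $j\le\min\{k,m-k\}$, and is zero otherwise. That representation has dimension $\binom mj-\binom m{j-1}$, which is at least $m-1$ when $m\ge5$ and $1\le j\le m/2$. The nonzero eigenvalues of $T_b$ on nontrivial representations are therefore as follows.

| Block size $m$ | Eigenvalues |
|---|---|
| $2$ | $1/2$ |
| $3$ | $3/8$ |
| $4$ | $7/24$ and $3/16$ |
| $\ge5$ | at most $1/(m-1)$ |

Each is at most $1/(m-1)$, which proves (b).

For (a), the only eigenvalues of $T$ above $3/8$ are $1$, on the constants, and $1/2$, on the span of the sign characters of the two-item blocks. These characters are independent uniform signs. Let $\psi$ be the projection of $1_X$ onto their span, and let $w=\|\psi\|_2^2$. Then $\mathbb E\psi^4\le3w^2$, so
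$$w=\mathbb E[1_X\psi]\le\alpha^{3/4}(3w^2)^{1/4},$$
and $w\le\sqrt3\,\alpha^{3/2}$. It follows that
$$\langle1_X,T1_X\rangle\le\tfrac38\alpha+\alpha^2+\tfrac18w\le\tfrac38\alpha+2\alpha^{3/2}.\qquad\square$$
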